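# Statistical and Computational Limits of Combining Partial Priors in High-Dimensional Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coefficient values from earlier studies can sharpen a high-dimensional regression. These priors are usually partial, since each study reports on only some covariates, and their reliability is unknown. We determine how accurately they can be combined. Suppose that the $s$ nonzero coefficients are covered by $k$ correct priors hidden among $M$, and that $q$ covariates are reported only by the remaining priors, which are arbitrary. Up to logarithmic factors, the minimax squared error from $n$ observations is $k/n$. For generalized linear models with Gaussian covariates of known covariance, we give a polynomial-time estimator with error
$$\frac{k+\min(q,\sqrt{sk})}{n},$$
again up to a logarithm, however the priors overlap or conflict. The bound follows from an oracle inequality that also allows inexact priors and variable lists. Under the planted clique conjecture, no polynomial-time estimator improves this rate by a power of $n$, even in linear regression with independent covariates. Optimal integration is therefore tractable when reliable studies report their null findings, and it can be intractable when they report only their discoveries.

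## 1. Introduction

A genomic study typically has far more covariates than subjects, and many of its effects are too weak to estimate well. Earlier publications on the same disease often report coefficients for some of these covariates. Following Jiang, He and Zhang (2016), we call such reports *priors*. Unlike the data behind them, they are freely available.

Two difficulties arise in using them. Some priors are wrong for the current population, and the analyst does not know which. In addition, even a correct prior describes only part of the model, because a study examines its own panel of genes and may publish only the significant ones. The useful information is then a *patchwork* of several overlapping priors, and it must be assembled from a collection that also contains misleading ones.

We ask whether an efficient procedure can do nearly as well as an oracle that knows which priors to assemble. The question comes from the adaptive Multi-Prior Lasso of Xu, Liang, Ma and Zhang (2026). Their description of priors includes missing entries, and their motivating example has two complementary sources. Their theory, however, calls a prior reliable only if it yields an accurate estimate of the whole coefficient vector, so it does not cover patchworks.

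Other approaches leave the same question open. Prior Lasso (Jiang et al., 2016) uses a single source. Feature-weighted penalties (Tay et al., 2023) and overlapping group methods (Huang, Zhang and Metaxas, 2011) use prior information about the support, and still pay for estimating each nonzero coefficient. Rauschenberger et al. (2023) calibrate and stack several vectors of prior effects. Transfer learning (Tian and Feng, 2023; Chakraborty and Maity, 2026) starts from source samples. Sparse aggregation (Rigollet and Tsybakov, 2011) competes with linear combinations of the priors, but a patchwork of overlapping priors is generally not such a combination. For arbitrary overlaps, we know of no polynomial-time guarantee that improves on the order $s/n$.

This paper answers the question in three steps. First, we construct a polynomial-time estimator for generalized linear models (GLMs) and prove an oracle inequality for it with no assumption on the quality or the overlap of the priors. Second, we show that it is minimax optimal, up to a logarithm, when every reported covariate is reported by some correct prior. Third, we show that its remaining loss is unavoidable in polynomial time under the planted clique conjecture. With logarithms suppressed, the squared errors are as follows.

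| Procedure | $q=0$ | General $q$ |
|---|---|---|
| Ignoring the priors | $s/n$ | $s/n$ |
| Best in polynomial time | $k/n$ | $\{k+\min(q,\sqrt{sk})\}/n$ |
| Best without a time limit | $k/n$ | $k/n$ |

For large $q$, the best efficient rate is the geometric mean of the other two.

Our algorithm builds on prediction with specialists, or sleeping experts (Freund et al., 1997; Blum and Mansour, 2007; Tosh and Hsu, 2022), with averaged iterates as in Juditsky, Rigollet and Tsybakov (2008). The case $q=0$ essentially transfers the specialist regret bound to regression. That bound says nothing about covariates on which every correct prior is silent. We control them with a default prediction whose weight never changes. This device is related to the fixed threshold in Winnow (Littlestone, 1988) and to calibration (Hébert-Johnson et al., 2018). The lower bound belongs to the line of planted clique reductions developed by Berthet and Rigollet (2013), Ma and Wu (2015) and Brennan, Bresler and Huleihel (2018). Related gaps are known for sparse regression with ill-conditioned designs (Zhang, Wainwright and Jordan, 2014) and, for statistical query algorithms, for noisy halfspaces (Diakonikolas et al., 2023). The main new results here are the geometric-mean bound and its matching converse.

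Section 2 presents the estimator, its statistical properties and the computational limit. Section 3 discusses the scope of the results. All proofs are in the Appendix.

## 2. Methodology

We observe $n\ge4$ independent pairs $(X_i,Y_i)$, where $X_i\sim N(0,\Sigma)$ in $\mathbb R^p$ and $Y_i$ has conditional density
$$f_\beta(y\mid x)=\exp\{y\,x^\top\beta-b(x^\top\beta)+\psi(y)\}$$
at $\beta=\beta^*$. As in the theory of Xu et al. (2026), the intercept is omitted. Write $[p]=\{1,\dots,p\}$, and let $\|\cdot\|$ be the Euclidean norm.

There are $M$ priors, fixed or independent of the sample. Prior $m$ consists of a set $S_m\subset[p]$ and an entry $B_{mj}\in\mathbb R\cup\{\star\}$ for each $j\in S_m$. A number is a reported coefficient, and it may be zero. The symbol $\star$ means "relevant, value not given", so variable lists are included. The prior is silent outside $S_m$. Put
$$V=\bigcup_m S_m,\qquad \ell=\log(Mpn).$$

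### 2.1 The Multi-Prior Patchwork estimator

The core of the method takes a noisy version $z$ of $\beta^*$ with noise level $\sigma$.

**Algorithm 1.** Set $\lambda^2=12\sigma^2\ell$, $L=\lceil48\ell\rceil$ and $\eta=1/(8L\sigma^2)$.

*Step 1 (split).* For each $j$, draw independent standard normals $g_j,g_{j1},\dots,g_{jL}$, and let $\bar g_j$ be the mean of the last $L$. Set
$$z_{j0}=z_j+\sigma g_j,\qquad z_{jl}=z_j-\sigma g_j+\sqrt{2L}\,\sigma(g_{jl}-\bar g_j),\quad 1\le l\le L.$$

*Step 2 (clip).* Let $I_j=[z_{j0}-\lambda,z_{j0}+\lambda]$. The default $u_{0j}$ is the point of $I_j$ nearest to zero. For $j\in S_m$, let $u_{mj}$ be the point of $I_j$ nearest to $B_{mj}$, or $z_{j0}$ if $B_{mj}=\star$.

*Step 3 (sweep).* Start from $w_m=1/M$. For $j=1,\dots,p$, and within each $j$ for $l=1,\dots,L$, compute
$$v_{jl}=\frac{u_{0j}+\sum_{m:j\in S_m}w_mu_{mj}}{1+\sum_{m:j\in S_m}w_m}.\tag{1}$$
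Then, for each $m$ with $j\in S_m$, update
$$w_m\leftarrow w_m\exp\big[\eta\{(z_{jl}-v_{jl})^2-(z_{jl}-u_{mj})^2\}\big].\tag{2}$$

*Step 4.* Return the vector with coordinates $L^{-1}\sum_l v_{jl}$.

To obtain $z$ from a GLM, we use the fact that under a Gaussian design a linear statistic recovers $\beta^*$ up to scale (Brillinger, 1982). Let $\kappa$ and $R$ be as in the conditions below. Put $n_1=\lfloor n/2\rfloor$, and let $r_i=1$ if $Y_i>b'(0)$ and $r_i=-1$ otherwise. Form
$$T=\frac1{n_1}\Sigma^{-1}\sum_{i\le n_1}r_iX_i+\xi,\qquad \xi\sim N\Big(0,\frac{2\kappa I-\Sigma^{-1}}{n_1}\Big),\tag{3}$$
with $\xi$ drawn independently. Take a grid of mesh $n^{-1/2}$ on an interval $[a_-,a_+]$ that depends only on $b,\kappa,R$ and is specified in Appendix A.3.

For each grid point $a$, run Algorithm 1 with $z=T/a$ and $\sigma^2=2\kappa/(n_1a^2)$, and project the output onto the ball of radius $R$. The *Multi-Prior Patchwork estimator* $\widehat\beta$ maximizes the likelihood of the remaining $n-n_1$ observations over these candidates and the zero vector.

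**Remark 1.** The weights in (1) are normalized separately at each covariate, among the priors that report it. Many complementary priors can therefore be trusted at once, and overlapping ones are not counted twice. With a single weight vector on the simplex, at most one of several disjoint correct priors can receive weight above one half.

**A Toy Example.** Let $s$ coefficients equal $n^{-1/2}$, and consider $q$ further covariates with coefficient zero. Every prior reports the value $n^{-1/2}$ on a random half of the $s$ signals. The incorrect priors also report it on half of the $q$ nulls. About $\log_2s$ correct priors cover all the signals, and the nulls are exactly what they leave out.

The errors of an incorrect prior shift the sum of its $z$-scores by about $q/\sqrt s$ standard deviations. For $q\ll\sqrt s$, checking the priors one at a time reveals almost nothing, although a search over subsets of priors finds the nulls. Theorem 2.3 turns this heuristic into a lower bound.

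### 2.2 Statistical properties

**Condition 1.** The matrix $\Sigma$ is known, and its eigenvalues lie in $[\kappa^{-1},\kappa]$.

**Condition 2.** The function $b$ is finite on $\mathbb R$, with $0<b''(\theta)\le e^{\kappa(1+|\theta|)}$. Also $\|\beta^*\|\le R$ for a known $R$.

Condition 2 covers linear, logistic and Poisson regression. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $b,\kappa,R$.

For a variance level $t>0$, measure the error of prior $m$ by
$$e_m(t)=\sum_{j\in S_m:\,B_{mj}\ne\star}\min\{(B_{mj}-\beta_j^*)^2,\,t\ell\}+t\,|\{j\in S_m:B_{mj}=\star\}|.$$
A gross error in one entry thus costs only $t\ell$. For $U\subset[p]$, define
$$\mathcal L_t(U)=\sum_{j\in U}\min\{(\beta_j^*)^2,\,t\ell\},$$
the usual risk bound for thresholding on $U$ without priors. For $U\subset V$, define the oracle cost
$$\mathcal O_t(U)=\min\Big\{\sum_m\pi_m\{e_m(t)+t\ell\}:\ \pi_m\ge0,\ \sum_{m:j\in S_m}\pi_m\ge1\text{ for all }j\in U\Big\}.$$
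In particular, the oracle may cover $U$ by any set of priors, paying their errors plus $t\ell$ for each. Finally, let
$$\Psi_t=t\ell+\min_{U\subset V}\Big[\mathcal O_t(U)+\mathcal L_t(U^c)+\min\Big\{\sqrt{\mathcal O_t(U)\mathcal L_t(U)},\ |V\setminus U|\,t\ell\Big\}\Big].$$

**Theorem 2.1.** *Under Conditions 1 and 2, for every collection of priors,*
$$E\|\widehat\beta-\beta^*\|^2\le C\,\Psi_{1/n}.$$

The choice $U=\emptyset$ gives $C(\|\beta^*\|_0+1)\ell/n$, so arbitrary priors never spoil the usual sparse rate, up to the logarithm. The first two terms in the bracket describe an oracle that uses the best patchwork on $U$ and thresholds elsewhere. The third term is the additional price.

To assess that price, let $1\le k\le\min(s,M)$. Define $\mathcal C(s,k,q)$ as the class of configurations of $\beta^*$ and $M$ priors with $\|\beta^*\|\le R$ and $\|\beta^*\|_0\le s$ for which some set $A$ of at most $k$ priors satisfies:

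1. $B_{mj}=\beta_j^*$ for all $m\in A$ and $j\in S_m$;
2. $U_A=\bigcup_{m\in A}S_m$ contains the support of $\beta^*$;
3. $|V\setminus U_A|\le q$.

Estimators see the priors but not $A$.

**Theorem 2.2.** *Assume Conditions 1 and 2.*

*(i) Uniformly over $\mathcal C(s,k,q)$,*
$$E\|\widehat\beta-\beta^*\|^2\le C\,\frac{\ell}{n}\big\{k+\min(q,\sqrt{sk})\big\}.$$

*(ii) For every $q$, a search over all sets of at most $k$ priors has risk at most $Ck\log(eM/k)/n$ on $\mathcal C(s,k,q)$.*

*(iii) If $M\ge4k$ and $9k\log(M/k)\le\min(s,n,p)$, then every estimator has maximal risk at least $ck\log(M/k)/n$ on $\mathcal C(s,k,0)$.*

Thus $q$ has no effect on the minimax rate. When $q\le k$, the estimator $\widehat\beta$ attains that rate up to a logarithm, without knowing $s$, $k$ or $q$. The rate is attained up to a constant if $M,p,n$ are polynomially related and $k\le M^{1-\epsilon}$ for a fixed $\epsilon>0$. Since $\mathcal L_t(U)\le R^2$, Theorem 2.1 also gives consistency whenever $k\ell=o(n)$, even if $s\gg n$.

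### 2.3 Computation

One run of Algorithm 1 takes $O\{\ell(p+\sum_m|S_m|)+M\}$ operations, which is nearly linear in the size of the input. The estimator needs $O(\sqrt n)$ runs, the linear algebra in (3), and one likelihood evaluation per candidate. It therefore runs in polynomial time. We count real arithmetic and Gaussian sampling as unit-cost operations; Ma and Wu (2015) discuss discretization.

The next result uses the search form of the planted clique conjecture, which is implied by the usual detection form.

**Planted clique conjecture.** Fix $\delta\in(0,1/2)$. Plant a clique on a uniformly random set of $K=\lceil N^{1/2-\delta}\rceil$ vertices of the random graph $G(N,1/2)$. No randomized polynomial-time algorithm finds a clique of size $K$ with probability tending to one.

**Theorem 2.3.** *Consider linear regression with $\Sigma=I$, unit noise variance and $R=1$. Fix rational numbers $0\le x<y\le1$, $w>x$ and $\gamma\ge1$, and let*
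$$k=\lceil n^x\log^2n\rceil,\qquad s=\lfloor n^y\rfloor,\qquad q=\lfloor n^w\rfloor,\qquad M=p=\lceil n^\gamma\rceil.$$
*Put $\omega=\min\{w,(x+y)/2\}$. Under the planted clique conjecture, for every $\varepsilon>0$, no randomized polynomial-time estimator satisfies*
$$\sup_{\mathcal C(s,k,q)}E\|\widetilde\beta-\beta^*\|^2\le n^{\omega-1-\varepsilon}$$
*for all large $n$.*

For $w\le x$, Theorem 2.2(iii) already matches the upper bound. Hence $\{k+\min(q,\sqrt{sk})\}/n$ gives the optimal polynomial-time exponent throughout this range of parameters.

For example, take $s=n$ and $k=\lceil\log^2n\rceil$. Up to logarithms, exhaustive search has error $1/n$. Our estimator matches it when $q=0$. When $q\ge\sqrt n$, the best polynomial-time exponent is that of $1/\sqrt n$.

## 3. Discussion

We have determined the statistical and computational rates for combining partial priors of unknown reliability. The two rates separate on covariates that an incorrect prior reports and no correct prior contradicts. A reported zero and a missing entry therefore play different roles. Both lead the oracle to the same estimate, but only the reported zero lets an efficient method refute a false claim directly. This gives a computational reason for publishing null findings.

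The results have limits. The upper bounds assume Gaussian covariates with known covariance and a bounded coefficient norm, and they concern squared error rather than variable selection. They therefore do not subsume the fixed-design theory of Xu et al. (2026). Theorem 2.3 is conditional, is proved for the linear model, and determines the rate only up to a factor $n^{o(1)}$. Constants have not been optimized, and we report no numerical study. The main open question is whether the same rates hold in polynomial time when $\Sigma$ is unknown and $p\gg n$.

## Appendix A. Proof of Theorem 2.1

### A.1 The Gaussian sequence model

**Proposition A.1.** *If $z\sim N(\beta^*,\sigma^2I_p)$, the output $\check\beta$ of Algorithm 1 satisfies $E\|\check\beta-\beta^*\|^2\le C_0\Psi_{\sigma^2}$ for a universal constant $C_0$.*

*Proof.* A covariance calculation shows that the variables in Step 1 are independent, with $z_{j0}\sim N(\beta_j^*,2\sigma^2)$ and $z_{jl}\sim N(\beta_j^*,2L\sigma^2)$ for $l\ge1$.

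Let $G$ be the event that $\beta_j^*\in I_j$ for all $j$. Then $P(G^c)\le2pe^{-3\ell}\le2p^{-2}$. Since $\check\beta_j\in I_j$ always,
$$\|\check\beta-\beta^*\|^2\le2p\lambda^2+2\sum_j(z_{j0}-\beta_j^*)^2.$$
The $L^2$ norm of the right side is $O(p\sigma^2\ell)$. By Cauchy–Schwarz, $G^c$ contributes $O(\sigma^2\ell)$ to the risk.

Now condition on $(z_{j0})_j$ in $G$, and write $E_0$ for the conditional expectation. For $U\subset[p]$, put
$$\mathcal R(U)=\sum_{j\in U}\frac1L\sum_lE_0(v_{jl}-\beta_j^*)^2,\qquad \mathcal D(U)=\sum_{j\in U}(u_{0j}-\beta_j^*)^2,$$
and let $\mathcal E_m=\sum_{j\in S_m}(u_{mj}-\beta_j^*)^2$. By convexity, $E_0\|\check\beta-\beta^*\|^2\le\mathcal R([p])$.

*Step 1: the total weight.* Consider update $(j,l)$. Write $h=\beta_j^*-v_{jl}$ and $d_m=u_{mj}-v_{jl}$. Both are determined before $z_{jl}$ is used, and both are at most $2\lambda$ in absolute value. The exponent in (2) equals
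$$\eta\{2hd_m-d_m^2+2d_m(z_{jl}-\beta_j^*)\}.\tag{4}$$
Because $2L\sigma^2\eta=1/4$, the multiplier in (2) has conditional mean $\exp(2\eta hd_m-\eta d_m^2/2)$ given the past.

The choice of $L$ gives $8\eta h^2\le1$ and $|2\eta hd_m|\le1/4$. The first of these implies $(2\eta hd_m)^2\le\eta d_m^2/2$. Since $e^{t-t^2}\le1+t$ for $t\ge-1/2$, the conditional mean is at most $1+2\eta hd_m$.

By (1), $\sum_{m:j\in S_m}w_md_m=v_{jl}-u_{0j}$. Thus the conditional expected increase of $W=\sum_mw_m$ is at most $2\eta(\beta_j^*-v_{jl})(v_{jl}-u_{0j})$. Initially $W=1$, so at the end of the sweep
$$0\le E_0W\le1+\frac{\Gamma}{4\sigma^2},\qquad \Gamma=\sum_j\frac1L\sum_lE_0\{(\beta_j^*-v_{jl})(v_{jl}-u_{0j})\}.\tag{5}$$
We use (5) twice, once through its upper bound and once through its nonnegativity.

*Step 2: error on reported covariates.* Each product in $\Gamma$ is at most $(\beta_j^*-u_{0j})^2/4\le\lambda^2$. Hence $E_0W\le1+3p\ell$.

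The conditional mean of (4) is $\eta\{(v_{jl}-\beta_j^*)^2-(u_{mj}-\beta_j^*)^2\}$. Summing over the updates of prior $m$ and applying Jensen's inequality gives
$$-\log M+\frac{\mathcal R(S_m)-\mathcal E_m}{8\sigma^2}=E_0\log w_m\le\log(1+3p\ell).$$
Since $\log\{M(1+3p\ell)\}\le2\ell$, we obtain $\mathcal R(S_m)\le\mathcal E_m+16\sigma^2\ell$ for every $m$. For any $\pi$ feasible in the definition of $\mathcal O_{\sigma^2}(U)$, it follows that
$$\mathcal R(U)\le\sum_m\pi_m(\mathcal E_m+16\sigma^2\ell).\tag{6}$$

*Step 3: error on the other covariates.* By (5), $\Gamma\ge-4\sigma^2$. Moreover,
$$(\beta_j^*-v_{jl})(v_{jl}-u_{0j})=-(v_{jl}-\beta_j^*)^2+(v_{jl}-\beta_j^*)(u_{0j}-\beta_j^*).$$
Applying Cauchy–Schwarz separately on $U$ and $U^c$ yields
$$\mathcal R([p])\le4\sigma^2+\sqrt{\mathcal R(U)\mathcal D(U)}+\sqrt{\mathcal R(U^c)\mathcal D(U^c)}.$$
The last term is at most $\{\mathcal R([p])+\mathcal D(U^c)\}/2$. Therefore
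$$\mathcal R([p])\le8\sigma^2+\mathcal D(U^c)+2\sqrt{\mathcal R(U)\mathcal D(U)}.\tag{7}$$
There is also a direct bound. We have $v_{jl}=u_{0j}$ outside $V$, and $|v_{jl}-\beta_j^*|\le2\lambda$ everywhere. So, for $U\subset V$,
$$\mathcal R([p])\le\mathcal R(U)+4\lambda^2|V\setminus U|+\mathcal D(U^c).\tag{8}$$

*Step 4: averaging.* On $G$, clipping a number to $I_j$ cannot increase its distance from $\beta_j^*$, and leaves it within $2\lambda$ of $\beta_j^*$. An entry $\star$ has mean squared error $2\sigma^2$. Consequently $\mathcal D(U)\le48\mathcal L_{\sigma^2}(U)$ on $G$ for every $U$, and $E(\mathcal E_m1_G)\le48e_m(\sigma^2)$.

By (6), $E\{\mathcal R(U)1_G\}\le48\mathcal O_{\sigma^2}(U)$. Take expectations over $G$ in (7) and (8), using Jensen's inequality for the square root. Keeping the smaller bound and minimizing over $U$ completes the proof. ∎

### A.2 Selection by likelihood

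The following standard argument is in the style of Barron and Cover (1991).

**Lemma A.2.** *Assume Conditions 1 and 2. For $\beta,\beta'$ in the ball of radius $R$, the Kullback–Leibler divergence between the corresponding laws of one observation is at most $C\|\beta-\beta'\|^2$. If $\beta^1,\dots,\beta^H$ are fixed points of this ball and $\bar\beta$ maximizes the likelihood of $n'$ observations among them, then*
$$E\|\bar\beta-\beta^*\|^2\le C\Big\{\min_g\|\beta^g-\beta^*\|^2+\frac{\log H}{n'}\Big\}.$$

*Proof.* Write $\theta=X^\top\beta$ and $\theta'=X^\top\beta'$. By Taylor's theorem, the divergence is at most $E\{(\theta-\theta')^2e^{\kappa(1+|\theta|+|\theta'|)}\}$. Cauchy–Schwarz and Gaussian moment bounds prove the first claim.

The Hellinger affinity of the two laws is
$$\rho(\beta,\beta')=E\exp\Big[-\Big\{\frac{b(\theta)+b(\theta')}2-b\Big(\frac{\theta+\theta'}2\Big)\Big\}\Big].$$
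Choose a constant $t$ so that $F=\{|\theta|,|\theta'|\le t\}$ has probability at least $11/12$. Cauchy–Schwarz gives $E\{(\theta-\theta')^21_{F^c}\}\le E(\theta-\theta')^2/2$. On $F$, the expression in braces is bounded and is at least $c(\theta-\theta')^2$. It is nonnegative everywhere. Hence
$$-\log\rho(\beta,\beta')\ge1-\rho(\beta,\beta')\ge c\|\beta-\beta'\|^2.\tag{9}$$

Let $\Lambda(\beta)$ be the log-likelihood ratio of $\beta$ to $\beta^*$. Then
$$E\sum_ge^{\Lambda(\beta^g)/2}\rho(\beta^g,\beta^*)^{-n'}=H.$$
By Jensen's inequality, $E\{\Lambda(\bar\beta)/2-n'\log\rho(\bar\beta,\beta^*)\}\le\log H$. For every $g$, we also have $E\Lambda(\bar\beta)\ge E\Lambda(\beta^g)\ge-Cn'\|\beta^g-\beta^*\|^2$. Combining these bounds with (9) proves the second claim. ∎

### A.3 From the GLM to the sequence model

Let $\phi(\theta)=E(r_i\mid X_i^\top\beta^*=\theta)$. This function is determined by the exponential family. Its derivative is the conditional covariance of $Y_i$ and $r_i$, which is continuous, positive and at most $\sqrt{b''(\theta)}$. For $\zeta\sim N(0,1)$, define
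$$a(\vartheta)=\vartheta^{-1}E[\zeta\{\phi(\vartheta\zeta)-\phi(0)\}].$$
The integrand is nonnegative. Restricting it to $|\zeta|\le1$ shows that $a(\vartheta)$ is bounded away from zero on $0<\vartheta\le R\sqrt\kappa$. Condition 2 shows that it is bounded above there. Set $a_-=\frac12\inf a(\vartheta)$ and $a_+=2\sup a(\vartheta)$ over this range.

If $\beta^*=0$, the zero candidate is exact and Lemma A.2 proves the theorem. Otherwise put
$$\vartheta^2=\beta^{*\top}\Sigma\beta^*,\qquad \widehat a=\frac1{n_1\vartheta^2}\sum_{i\le n_1}r_iX_i^\top\beta^*.$$
Then $E\widehat a=a(\vartheta)$ and $\operatorname{var}(\widehat a)\le1/(n_1\vartheta^2)$. By Chebyshev's inequality,
$$\|\beta^*\|^2\,P(\widehat a\notin[a_-,a_+])\le\frac{\kappa}{n_1a_-^2}.\tag{10}$$

Condition on $\mathcal F=(X_i^\top\beta^*,Y_i)_{i\le n_1}$. The vectors $X_i-\Sigma\beta^*(X_i^\top\beta^*)/\vartheta^2$ are independent centered Gaussians, independent of $\mathcal F$. Since $r_i^2=1$, equation (3) gives
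$$T\mid\mathcal F\sim N\Big(\widehat a\beta^*,\ \sigma_0^2I-\frac{\beta^*\beta^{*\top}}{n_1\vartheta^2}\Big),\qquad\sigma_0^2=\frac{2\kappa}{n_1}.$$

Suppose that $\widehat a\in[a_-,a_+]$, and let $a^\circ$ be the nearest grid point. The conditional law above differs from $N(a^\circ\beta^*,\sigma_0^2I)$ only in the direction of $\beta^*$. In that direction, its mean is shifted by at most $Rn^{-1/2}$ and its variance is $\sigma_0^2(1-\varrho)$, where
$$\varrho=\frac{\|\beta^*\|^2}{2\kappa\vartheta^2}\in\Big[\frac1{2\kappa^2},\frac12\Big].$$
Completing the square shows that the ratio of the two densities is everywhere at most
$$(1-\varrho)^{-1/2}\exp\{R^2/(2n\varrho\sigma_0^2)\}\le C.$$

By Proposition A.1, the candidate built from $a^\circ$ therefore has conditional risk at most $C\Psi_{\sigma^2}$, with $\sigma^2=\sigma_0^2/(a^\circ)^2\le C/n$. Projection onto the ball does not increase the loss. Also, $\Psi_t$ is increasing in $t$, and $\Psi_{\alpha t}\le\alpha\Psi_t$ for $\alpha\ge1$. So this risk is at most $C\Psi_{1/n}$.

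When $\widehat a\notin[a_-,a_+]$, use the zero candidate and (10). The smallest loss among all candidates thus has expectation at most $C\Psi_{1/n}$. There are $O(\sqrt n)$ candidates, and they are independent of the second half of the sample. Lemma A.2 finishes the proof. ∎

## Appendix B. Proof of Theorem 2.2

(i) Apply Theorem 2.1 with $U=U_A$. Taking $\pi_m=1$ on $A$ and $\pi_m=0$ elsewhere gives $\mathcal O_{1/n}(U)\le k\ell/n$. Moreover, $\mathcal L_{1/n}(U^c)=0$, $\mathcal L_{1/n}(U)\le s\ell/n$ and $|V\setminus U|\le q$.

(ii) For each set of at most $k$ priors, form the vector whose $j$th coordinate is the first numerical entry for $j$ in that set, or zero if there is none. Project it onto the ball of radius $R$. There are at most $(eM/k)^k$ such vectors, and one equals $\beta^*$. Apply Lemma A.2.

(iii) Let $H=\lfloor M/k\rfloor\ge4$ and $d=\lceil8\log H\rceil\le9\log H$. By the Varshamov–Gilbert bound (Massart, 2007, Lemma 4.7), there are $H$ words in $\{0,1\}^d$ with pairwise Hamming distance at least $d/4$.

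Take $k$ disjoint blocks of $d$ covariates. On each block, let $H$ priors report these words multiplied by $\sqrt{c_0/n}$. Any remaining priors are empty. Let $\beta^*$ agree with one uniformly chosen prior on each block, independently across blocks, and vanish elsewhere. For $c_0\le R^2$, the configuration lies in $\mathcal C(s,k,0)$.

Fix all blocks but one. By Lemma A.2, the divergences between the $H$ resulting laws of the sample are at most $Cc_0d$. This is at most $(\log H)/4$ for small $c_0$. By Fano's inequality, the word nearest to the estimate is wrong with probability at least $1/4$. On that event, the squared error on the block is at least $c_0d/(16n)$. Summing over the blocks proves the claim. ∎

## Appendix C. Proof of Theorem 2.3

Suppose that such an estimator exists. We may assume that $\varepsilon<1/2$ is rational. Let $\delta=\varepsilon/2$, and take an input graph on $N$ vertices with a planted clique of size $K=\lceil N^{1/2-\delta}\rceil$. Set
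$$\nu=\min\{y-x,\,2(w-x)\},\qquad n=\lceil N^{1/\nu}\rceil,\qquad J=\lfloor n^x\rfloor,\qquad\mu=1/\log n.$$
Then $0<\nu\le1$ and $\omega=x+\nu/2$. For large $N$,
$$JN\le s\le n,\qquad JK\le q,\qquad JK\ge cn^{\omega-\delta},\qquad K\ge n^{\nu/5},\qquad K^2/n\to0.\tag{11}$$
Constants in this proof may depend on the fixed exponents.

*Step 1: the priors.* We use the familiar fact that a planted clique is determined by the common neighbours of a few of its vertices (see, for example, Hazan and Krauthgamer, 2011).

Generate $J-1$ further graphs independently from the planted distribution, and insert the input graph among them at a uniformly random position. In each graph, split the vertices into fixed halves $H_0$ and $H_1$. Let $Q_0$ and $Q_1$ be the parts of the planted clique in these halves. By hypergeometric concentration, with probability $1-o(1)$ all these parts have at least $K/3$ vertices.

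In each graph choose a pivot uniformly from $Q_0$. For the input graph, the reduction tries every vertex of $H_0$ as the pivot. It suffices to analyze the run with a uniform pivot from $Q_0$.

Give each graph a separate block of covariates indexed by $H_1$. On that block define
$$\beta_j^*=\begin{cases}\mu/\sqrt n,&j\in H_1\setminus Q_1,\\0,&j\in Q_1.\end{cases}$$
All other coefficients are zero. For each vertex $m\in H_0$ other than the pivot, create a prior that reports the value $\mu/\sqrt n$ on the non-neighbours of $m$ in $H_1$. Add empty priors to reach $M$ in total. The priors can be constructed from the graphs and pivots alone.

Every prior with $m\in Q_0$ is correct. Take the first $\lfloor\log^2n\rfloor$ of these in each block. A given $j\in H_1\setminus Q_1$ is missed by all of them with probability $2^{-\lfloor\log^2n\rfloor}$. By a union bound, with probability $1-o(1)$ these at most $k$ priors cover the support of $\beta^*$.

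The only reported covariates that they then leave out lie in the sets $Q_1$, and there are at most $JK\le q$ of those. Also $\|\beta^*\|_0\le s$ and $\|\beta^*\|^2\le\mu^2\le1$. Hence the event $\mathcal H$ that the configuration belongs to $\mathcal C(s,k,q)$ has probability $1-o(1)$.

*Step 2: a Gaussian vector.* Let $\Delta\in\mathbb R^p$ equal $\mu/\sqrt n$ on the set $Q_1$ of the input graph and zero elsewhere. The reduction knows $\beta^*+\Delta$, because it generated the other cliques itself.

Condition on the cliques, pivots, priors and position. The pivot of the input graph is adjacent to all of $Q_1$. Its adjacencies to $H_1\setminus Q_1$ are independent fair coins, since they were not used in the priors. We convert them to Gaussians with a rejection kernel, as in Brennan et al. (2018).

Let $\varphi$ be the standard normal density, and put $D(t)=\exp(2\mu t-2\mu^2)$. If $j\in H_1$ is adjacent to the pivot, draw $z_j\sim N(2\mu,1)$, whose density is $\varphi D$. Otherwise draw $z_j$ from the density proportional to $\varphi(2-D)_+$. This takes at most $n$ rounds of rejection sampling, except with probability $2^{-n}$. Draw all other coordinates of $z$ from $N(0,1)$.

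Put $\alpha=\int\varphi(D-2)_+$. A Gaussian tail bound gives $\alpha\le\exp(-c\log^2n)$. For $j\in H_1\setminus Q_1$, the density of $z_j$ is
$$\frac12\varphi D+\frac{\varphi(2-D)_+}{2(1+\alpha)},$$
which is within $\alpha$ of $\varphi$ in $L^1$. Thus the conditional law of $z$ is within $o(1)$ of $N(2\sqrt n\,\Delta,I_p)$ in total variation.

*Step 3: a regression sample.* Draw $Y'\sim N(0,I_n)$ and put $\tau=\|Y'\|/(2\sqrt n)$. With probability $1-o(1)$ we have $\tau\le1$; otherwise the run is abandoned. Let $g\in\mathbb R^p$ and $G\in\mathbb R^{n\times p}$ have independent standard normal entries. Define
$$X=\frac{Y'}{\|Y'\|}\big(\tau z+\sqrt{1-\tau^2}\,g\big)^\top+\Big(I_n-\frac{Y'Y'^\top}{\|Y'\|^2}\Big)G.$$
Up to $o(1)$ in total variation, the rows $(X_i,Y_i')$ are independent with law
$$P_1:\qquad Y_i'\sim N(0,1),\quad X_i\mid Y_i'\sim N(Y_i'\Delta,I_p).$$
Compare this with the regression law
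$$P_2:\qquad X_i\sim N(0,I_p),\quad Y_i'\mid X_i\sim N(X_i^\top\Delta,1).$$
The log density ratio of $P_2$ to $P_1$ is $\{\|\Delta\|^2Y_i'^2-(X_i^\top\Delta)^2\}/2$. Its mean under $P_2$ is $\|\Delta\|^4/2$. For $n$ rows, the divergence is therefore at most $K^2/(2n)$, which tends to zero by (11).

Set $Y=X(\beta^*+\Delta)-Y'$. By Pinsker's inequality, the conditional law of $(X,Y)$ is within $o(1)$ in total variation of an exact sample from the linear model with coefficient $\beta^*$.

*Step 4: finding the clique.* Apply the estimator to $(X,Y)$ and the priors. On the block of the input graph, let
$$\widehat Q=\{j\in H_1:\widetilde\beta_j<\mu/(2\sqrt n)\}.$$
Each element of the symmetric difference $\widehat Q\,\triangle\,Q_1$ contributes at least $\mu^2/(4n)$ to the squared error.

Suppose first that the sample is exact. The $J$ blocks are independent and identically distributed, so the position of the input graph is uniform and independent of the configuration and the sample. The input block therefore carries a fraction $1/J$ of the expected error on the blocks. By the assumed risk bound and (11),
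$$E\big(|\widehat Q\,\triangle\,Q_1|\,1_{\mathcal H}\big)\le\frac{4n^{\omega-\varepsilon}}{J\mu^2}\le CKn^{-\varepsilon/2}\log^2n=o(K).$$
By Markov's inequality, $|\widehat Q\,\triangle\,Q_1|\le K/100$ with probability $1-o(1)$. By Step 3, the same holds for the simulated sample.

By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every vertex outside the planted clique has at most $0.6|Q_1|$ neighbours in $Q_1$. Recall that $|Q_1|\ge K/3$. On these events, for large $N$, the vertices with at least $3|\widehat Q|/4$ neighbours in $\widehat Q$ are exactly the planted clique.

The reduction computes this set for each pivot and returns one that is a clique of size $K$. It runs in time polynomial in $N$ and succeeds with probability tending to one. This contradicts the planted clique conjecture. ∎
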